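\documentclass[a4paper, 11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\hpi}{\hat{\bm{\pi}}}
\newcommand{\Oh}{\mathcal{O}}

\title{A Short Proof of Second-Order Bias Correction\\ by the Iterative Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators whose bias has no closed form, such as the loadings in exponential family PCA, are often corrected by simulation. \citet{huang2023} showed that, under an expansion of the initial bias, two nested rounds of the parametric bootstrap leave a bias of order $n^{-2}$, even if the initial bias does not tend to zero. Their proof follows the error of every bootstrap replicate and ends by quoting a bound for the classical bootstrap. We give a proof that consists of two displayed equations and quotes no result about the bootstrap. The means of the successive estimates obey an affine recursion up to a small remainder, and differencing this recursion gives the remaining bias exactly. Three examples show that the rate is sharp and clarify how the remainder in the expansion has to be read.
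\end{abstract}

\section{Introduction\label{intro}}
Biased estimators are common in models with many latent parameters. One example is exponential family PCA \citep{collins2001}, where loadings and scores are fitted jointly and the loadings can be inconsistent when the number of features is fixed. As a formula for the bias is rarely available, it is natural to estimate the bias from data simulated under the fitted model and subtract it. \citet{huang2023} debias the loadings for sparse count data by nesting this correction twice, following \citet{scholz2007}. We keep their name for the method, the iterative bootstrap. It is also known as the double or iterated bootstrap \citep{hall1988}.

Nested corrections have been analyzed in several settings. \citet{chang2015} obtained a bias of order $n^{-3}$ for smooth functions of sample means, even with a single second-round sample for each first-round sample. \citet{jiao2020} wrote the remaining bias through powers of a linear operator and bounded it in the binomial model. \citet{koltchinskii2021} expressed it as an expected finite difference along a Markov chain of successive estimates, the bootstrap chain, and bounded it by smooth couplings. \citet{schafer2024} used the invariance of moment polynomials under resampling to reduce the analysis to linear algebra. The rates in these works come from smoothness together with an estimate that stays close to the parameter generating the data.

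Alternatively, one can put conditions on the bias function itself. \citet{mackinnon1998} studied corrections when this function is constant, linear or nonlinear. \citet{guerrier2019, guerrier2020} derived rates for indirect inference and the classical bootstrap when it is affine up to smaller terms. Theorem~1 of \citet{huang2023} belongs to this line of work. It gives the rate $\Oh(n^{-2})$ for the iterative bootstrap while allowing an inconsistent initial estimator and a remainder with no smoothness. Their proof is the only one of this theorem that we know of.

We propose a shorter, self-contained proof. Its starting point, that the remaining bias is a third difference of means, is known; see equations (1.6)--(1.8) in the arXiv version of \citet{koltchinskii2021}. Our observation is that the assumed expansion is a first-order recursion for the same means. Differencing the recursion removes its constant term and trades each difference for a factor of order $1/n$. This replaces both the calculation with individual replicates and the quoted bound.

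Section~\ref{bg_ex} defines the estimator and works out three examples. Section~\ref{method} states the theorem and compares the two proofs, and Section~\ref{conclusion} discusses the scope of the argument. The complete proof is in Appendix~\ref{ib_proof} and does not depend on the examples.

\section{Background and Motivation\label{bg_ex}}
This section fixes the notation and computes the bias in three scalar models.

\subsection{The iterative bootstrap}
Let $\hpi$ estimate $\bpi_0\in\mathbb{R}^p$ from a sample $Y\sim f(\bpi_0)$ of size $n$, where $p$ is fixed. Its bias function, which depends on $n$, is
$$
\upsilon(\bpi)=E_{Y\sim f(\bpi)}[\hpi]-\bpi .
$$
In the first round, $B$ samples of size $n$ are drawn from $f(\hpi)$, and the same estimator applied to them gives $\hpi^{(1)},\dots,\hpi^{(B)}$. In the second round, $C$ samples are drawn from each $f(\hpi^{(b)})$, giving $\hpi^{(b1)},\dots,\hpi^{(bC)}$. All these estimates are taken to have finite means, so that their biases are defined. The classical and iterative bootstrap estimators are
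$$
\hpi_{bs}=2\hpi-\frac1B\sum_{b=1}^B\hpi^{(b)},\qquad
\hpi_{ib}=3\hpi-\frac3B\sum_{b=1}^B\hpi^{(b)}+\frac1{BC}\sum_{b=1}^B\sum_{c=1}^C\hpi^{(bc)}.
$$

We follow one line of descent through the two rounds and write
$$
(\bm Z_0,\bm Z_1,\bm Z_2,\bm Z_3)=(\bpi_0,\hpi,\hpi^{(1)},\hpi^{(11)}),\qquad \bm m_k=E[\bm Z_k].
$$
For any sequence, $\Delta$ denotes the forward difference, $\Delta\bm x_k=\bm x_{k+1}-\bm x_k$. Replicates in the same round have the same distribution. Hence the bias of $\hpi_{bs}$ is $2\bm m_1-\bm m_2-\bm m_0=-\Delta^2\bm m_0$, and the bias of $\hpi_{ib}$ is $3\bm m_1-3\bm m_2+\bm m_3-\bm m_0=\Delta^3\bm m_0$. Conditioning on $\bm Z_k$ gives $\Delta\bm m_k=E[\upsilon(\bm Z_k)]$.

\subsection{Motivating examples\label{ex}}
The first example contains the idea of the proof. The other two show that a term which is small at each fixed parameter value need not be small at a random one.

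\paragraph{Example 1.} Let $Y_1,\dots,Y_n$ be independent Poisson variables with mean $\pi>0$, and let $\hat\pi=1+(1+1/n)\bar Y$. Then $\upsilon(\pi)=1+\pi/n$, so $\Delta m_k=1+m_k/n$. Each further difference divides by $n$:
$$
\Delta m_0=1+\frac{\pi_0}{n},\qquad
\Delta^2m_0=\frac1n\Bigl(1+\frac{\pi_0}{n}\Bigr),\qquad
\Delta^3m_0=\frac1{n^2}\Bigl(1+\frac{\pi_0}{n}\Bigr).
$$
The initial, classical and iterative estimators have biases of exact order $1$, $n^{-1}$ and $n^{-2}$.

\paragraph{Example 2.} Let $\hat\pi$ be the mean of $n$ independent $N(\pi+\pi^2/n^2,\,n^4)$ variables, so that $\upsilon(\pi)=\pi^2/n^2$. At $\pi_0=0$ we have $Z_1\sim N(0,n^3)$ and
$$
E[Z_2^2]=E[(Z_1+Z_1^2/n^2)^2]+n^3=2n^3+3n^2.
$$
Thus $(\Delta m_0,\Delta m_1,\Delta m_2)=(0,\,n,\,2n+3)$, and $\hat\pi_{ib}$ has bias $3$ for every $n$.

\paragraph{Example 3.} Let $h_n(\pi)$ equal $1$ if $0<|\pi|<1/n$ and $0$ otherwise. Let the observations be uniform on the interval with center $\pi+h_n(\pi)$ and half-width $1/n$, and take $\hat\pi=Y_1$. At each fixed $\pi$, the bias $\upsilon(\pi)=h_n(\pi)$ is zero for all large $n$. However, for $\pi_0=0$ and $n\ge3$ we have $0<|Z_1|<1/n$ and $Z_2>1-2/n\ge1/n$ almost surely. Thus $(\Delta m_0,\Delta m_1,\Delta m_2)=(0,1,0)$, and $\hat\pi_{ib}$ has bias $-2$.

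\section{Methodology\label{method}}
We now carry the calculation of Example~1 over to a bias function that is only approximately affine.

\subsection{Second-Order Bias Correction}
The following is Assumption~1 of \citet{huang2023}, which they take from \citet{guerrier2019}, in vector notation.

\begin{assumption}\label{ib_assumption}
There are a $p\times p$ matrix $R$ and a vector $\bm s(\cdot)$ of $p$ quadratic forms such that
$$
\upsilon(\bpi)=\bm c(n)+\frac Rn\bpi+\bm\rho_n(\bpi),\qquad
\bm\rho_n(\bpi)=\frac{\bm s(\bpi)}{n^2}+\Oh(n^{-3}).
$$
The sequence $\bm c(n)$ is free of $\bpi$, convergent, and $\Oh(n^{-\beta})$ for some $\beta\ge0$.
\end{assumption}

The expansion is applied at random parameter values, and its order terms are understood to keep their order under expectation. That is,
\begin{equation}\label{reading}
\bm e_k:=E[\bm\rho_n(\bm Z_k)]=\Oh(n^{-2}),\qquad k=0,1,2.
\end{equation}
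The original proof makes this passage to expectations tacitly (see Section~\ref{compare}), and Examples~2 and~3 show that the theorem would be false under a purely pointwise reading. Relation (\ref{reading}) is automatic when the $\Oh(n^{-3})$ term is uniform in $\bpi$ and the parameter space is bounded. Bounded second moments of $\hpi$ and $\hpi^{(1)}$ can replace the bounded parameter space, because uniformity gives $\|\bm\rho_n(\bpi)\|\le K(1+\|\bpi\|^2)/n^2$ for a constant $K$.

\begin{theorem}[\citealp{huang2023}]\label{ib_thm}
If Assumption~\ref{ib_assumption} holds, then for all $B,C\ge1$,
$$
E[\hpi_{ib}]=\bpi_0+\Oh(n^{-2}).
$$
\end{theorem}

The theorem includes the case in which $\bm c(n)$ does not tend to zero, and $B$ and $C$ may stay fixed as $n$ grows. By Example~1, the rate cannot be improved and the classical bootstrap need not attain it. Appendix~\ref{ib_proof} proves the theorem by deriving the exact formula
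\begin{equation}\label{exact}
E[\hpi_{ib}]-\bpi_0=\frac{R^2}{n^2}\,\upsilon(\bpi_0)+\frac Rn\,\Delta\bm e_0+\Delta^2\bm e_0,
\end{equation}
which holds for every $n$, whatever the size of the $\bm e_k$.

\subsection{Comparison with the Original Proof\label{compare}}
\citet{huang2023} introduce three families of centered errors and substitute them in turn into the double sum defining $\hpi_{ib}$. They then take expectations, expand each coordinate, and substitute the errors again. Finally, they quote from \citet{guerrier2019} a bound on $E[\upsilon(\hpi)-\upsilon(\bpi_0)]$, which is $\Delta^2\bm m_0$ in our notation. Taking means first makes the centered errors and the sums unnecessary. The quoted bound is unnecessary too, because one difference of the recursion for the means gives $\Delta^2\bm m_0=R\,\upsilon(\bpi_0)/n+\Delta\bm e_0$.

No generality is lost in the treatment of the remainder. The first equality in the last display of the original proof asserts that $\Delta^2\bm e_0=\Oh(n^{-2})$. The bound quoted there implies $\Delta^2\bm m_0=\Oh(n^{-1})$, that is, $\Delta\bm e_0=\Oh(n^{-1})$. These two facts already make the right side of (\ref{exact}) of order $n^{-2}$, so they can be used in place of (\ref{reading}). The new proof therefore applies whenever the original one does. In fact, (\ref{exact}) shows that even under the pointwise reading of Assumption~\ref{ib_assumption}, the conclusion holds if and only if $R\,\Delta\bm e_0/n+\Delta^2\bm e_0=\Oh(n^{-2})$.

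\section{Conclusion and Discussion\label{conclusion}}
We have derived the second-order bias correction of the iterative bootstrap from one recursion for four means. The argument uses only the boundedness of $\bm c(n)$ and $R$ and the size of the expected remainder. The limit of $\bm c(n)$, the exponent $\beta$ and the quadratic form of the second-order term play no role.

Two questions lie outside this argument. Like the original theorem, it takes Assumption~\ref{ib_assumption} as given. Whether such an expansion holds for the loadings in exponential family PCA, where the number of nuisance scores grows with $n$, is a separate problem. In addition, the means carry no information about the variance of $\hpi_{ib}$, which is where the choice of $B$ and $C$ matters.

\begin{thebibliography}{99}

\bibitem[Chang and Hall(2015)]{chang2015}
Chang, J. and Hall, P. (2015). Double-bootstrap methods that use a single double-bootstrap simulation. \emph{Biometrika}, 102:203--214.

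\bibitem[Collins et~al.(2001)]{collins2001}
Collins, M., Dasgupta, S., and Schapire, R.~E. (2001). A generalization of principal components analysis to the exponential family. In \emph{Advances in Neural Information Processing Systems}, volume~14.

\bibitem[Guerrier et~al.(2019)]{guerrier2019}
Guerrier, S., Dupuis-Lozeron, E., Ma, Y., and Victoria-Feser, M.-P. (2019). Simulation-based bias correction methods for complex models. \emph{Journal of the American Statistical Association}, 114:146--157.

\bibitem[Guerrier et~al.(2020)]{guerrier2020}
Guerrier, S., Karemera, M., Orso, S., Victoria-Feser, M.-P., and Zhang, Y. (2020). A general approach for simulation-based bias correction in high dimensional settings. arXiv:2010.13687.

\bibitem[Hall and Martin(1988)]{hall1988}
Hall, P. and Martin, M.~A. (1988). On bootstrap resampling and iteration. \emph{Biometrika}, 75:661--671.

\bibitem[Huang and Lee(2023)]{huang2023}
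Huang, R. and Lee, Y. (2023). Debiasing sample loadings and scores in exponential family PCA for sparse count data. arXiv:2312.13430.

\bibitem[Jiao and Han(2020)]{jiao2020}
Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Transactions on Information Theory}, 66:4392--4418. arXiv:1709.06183.

\bibitem[Koltchinskii and Zhilova(2021)]{koltchinskii2021}
Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: Bias reduction and asymptotic efficiency. \emph{The Annals of Statistics}, 49:2577--2610. arXiv:1912.08877.

\bibitem[MacKinnon and Smith(1998)]{mackinnon1998}
MacKinnon, J.~G. and Smith, A.~A. (1998). Approximate bias correction in econometrics. \emph{Journal of Econometrics}, 85:205--230.

\bibitem[Sch\"afer(2024)]{schafer2024}
Sch\"afer, F. (2024). M\"obius inversion and the iterated bootstrap. arXiv:2408.05826.

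\bibitem[Scholz(2007)]{scholz2007}
Scholz, F.~W. (2007). The bootstrap small sample properties. Technical report.

\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{ib_thm}\label{ib_proof}}
Recall that $(\bm Z_0,\dots,\bm Z_3)=(\bpi_0,\hpi,\hpi^{(1)},\hpi^{(11)})$, $\bm m_k=E[\bm Z_k]$ and $\bm e_k=E[\bm\rho_n(\bm Z_k)]$.

\begin{proof}
Replicates in the same round have the same mean, so the bias of $\hpi_{ib}$ is $3\bm m_1-3\bm m_2+\bm m_3-\bm m_0=\Delta^3\bm m_0$. Since $\bm Z_{k+1}$ is the estimate computed from a sample drawn from $f(\bm Z_k)$, its conditional mean given $\bm Z_k$ is $\bm Z_k+\upsilon(\bm Z_k)$. Taking expectations gives
\begin{equation}\label{rec}
\Delta\bm m_k=\bm c(n)+\frac Rn\,\bm m_k+\bm e_k,\qquad k=0,1,2.
\end{equation}
Using the second difference of (\ref{rec}) in $k$, and then its first difference, we obtain
$$
\Delta^3\bm m_0=\frac Rn\,\Delta^2\bm m_0+\Delta^2\bm e_0
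=\frac{R^2}{n^2}\,\Delta\bm m_0+\frac Rn\,\Delta\bm e_0+\Delta^2\bm e_0 .
$$
As $\Delta\bm m_0=\upsilon(\bpi_0)$, this is (\ref{exact}). It is $\Oh(n^{-2})$ because $\upsilon(\bpi_0)$ is bounded and each $\bm e_k$ is $\Oh(n^{-2})$ by (\ref{reading}).
\end{proof}

\end{document}
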